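\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{An Elementary Proof That Much Shorter\\ MDL Codes Fit Better}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adriaans and Vit\'anyi showed that when a search for a short two-part
code makes a large enough gain, the randomness deficiency of the data
goes down. We give a short proof with the following features: (i) it
yields the original constants; (ii) it needs nothing deeper than Kraft's
inequality; and (iii) the second model may be arbitrary, and need not
come from the search. One more lemma, proved by a single weight estimate,
gives their companion theorem that the shortest code has nearly the best
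fit. Two examples show that the conventions on code length and model cost
used in the original proof, which we make explicit, cannot be dropped.

{\em Index Terms}---minimum description length, model selection,
randomness deficiency, Kolmogorov complexity, Kraft's inequality
\end{abstract}

\section{Introduction}
A learner who follows the minimum description length (MDL) principle
can see how long the current code is, but not how well the current model
fits. The question is what the one says about the other.

Think of Alice directing Bob to a house. She names a district, and then
gives the number of the house in the register of that district. She can
shorten her message by choosing a more suitable district. She can also
shorten it by abbreviating the name of a district, suitable or not. So a
shorter message is evidence of a better choice only if it beats the old
message with the old name abbreviated as far as possible. For models of
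data this turns out to be enough, provided the old model was found by an
algorithm looking at the data.

\subsection{Code Length Versus Fit}
The precise statement is Theorem~3 of Adriaans and Vit\'anyi \cite{AV},
their main theorem about arbitrary MDL algorithms. It extends Lemma~V.2
of Vereshchagin and Vit\'anyi \cite{VV04}, and we know of no later proof.
The proof in \cite{AV} estimates the complexity of the old model and the
data given the new model and the data. It invokes symmetry of information
in its exact prefix form, recovers a program for each of the two models,
and counts back through the search from the new model to the old.

Theorem~2 of \cite{AV} says that an exhaustive search ends in a model of
nearly best fit. It is deduced from the structure function theorem of
\cite{VV04}, whose extension from one string to a sample of several is
stated in \cite{AV} without proof. The extension can be obtained from a
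covering theorem in \cite{VV10}. The proofs of that theorem known to us
either construct greedy covers for dyadic blocks of an enumeration
\cite{VV10}, or set up a game, analyze a randomized strategy, and then
search for a deterministic one \cite{VV10,Mi,VS}.

\subsection{Results}
Theorem~\ref{theo.step} is the main theorem of \cite{AV}. In its proof
we never describe one model in terms of the other. The old model is
obtained from the data and two small integers, so describing the data by
way of that model wastes almost nothing, and no other route can be much
shorter. The only tool is Lemma~\ref{lem.pair}, which we prove from
Kraft's inequality.

The ingredients have a history. Naming a model by its place in the search
is already done in \cite{AV}. That code length and fit differ by the
complexity of the model given the data is recorded in
\cite[Remark~III.1]{VV04}; see also \cite{VS,SSV}. Lemma~\ref{lem.pair}
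is the classical Kolmogorov--Levin inequality \cite{ZL} with an explicit
error term, and its proof combines the usual counting with interval
coding \cite{LV}. What we add is an argument direct enough for this
elementary inequality to deliver the constants of \cite{AV}.

Theorem~\ref{theo.limit} is the theorem on exhaustive search. Here one
marking rule and one inequality replace the blocks and the game.
Section~\ref{sect.limit}, where this is done, is not needed for the main
theorem.

The proof in \cite{AV} counts code lengths in whole bits, takes the word
length large, and bounds the model cost more tightly than the definition
there does. We keep the first two conventions and weaken the third
(Remark~\ref{rem.range}). Section~\ref{sect.ex} shows that the theorem is
false if any of the three is omitted.

\section{Data, Models, and Codes}\label{sect.def}
Logarithms are binary, and $K$ is prefix complexity. The few facts about
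$K$ that we take for granted are listed in the Appendix. The setting is
that of \cite{AV}.

\begin{definition}
A {\em data sample} is a set $D\subseteq\{0,1\}^n$ of $d\ge 1$ words.
A {\em model} for $D$, written $M\sqsupset D$, is a set of $m$ words of
length $n$ that includes $D$, tagged with the number $d$. Put
\begin{align*}
\ell(M)&=\log\binom{m}{d}, \qquad L=\log\binom{2^n}{d},\\
\Lambda(M)&=K(M)+\ell(M),\\
\delta(D\mid M)&=\ell(M)-K(D\mid M).
\end{align*}
The last quantity is the {\em randomness deficiency}; a smaller value
means a better fit. Its minimum over all $M\sqsupset D$ with
$K(M)\le\alpha$ is denoted by $\beta_D(\alpha)$.
\end{definition}

Given $M$, the sample is determined by an index of $\lceil\ell(M)\rceil$
bits, so $\delta(D\mid M)\ge -O(1)$. A {\em two-part code} is a program
for $M$ followed by this index. If $0<d<2^n$, then $L\ge n$, and
$K(D)=O(L)$ because $D$ is determined by $n$, $d$, and an index of
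$\lceil L\rceil$ bits.

\begin{definition}\label{def.alg}
An {\em MDL algorithm} $A$ takes a sample $D$ and an integer
$0\le\alpha\le dn+O(\log dn)$. It outputs, without necessarily halting,
a sequence of {\em candidates} $(p,M)$. In each of them $p$ is a program
of length at most $\alpha$ that prints $M\sqsupset D$, and the two-part
code lengths $|p|+\lceil\ell(M)\rceil$ strictly decrease along the
sequence.
\end{definition}

These lengths are integers between $0$ and $\alpha+\lceil L\rceil$, so
a run has at most $\alpha+L+2$ candidates.

\begin{lemma}\label{lem.pair}
If $K(x,y)=k$, then
\[
K(x)+K(y\mid x)\le k+2\log k+O(\log\log k).
\]
\end{lemma}
\begin{proof}
Let $w(x)$ be the sum of $2^{-|s|}$ over all programs $s$ that print a
pair with first component $x$. By Kraft's inequality the values of $w$
add up to at most $1$. Choose the integer $a$ with
$2^{-a-1}<w(x)\le 2^{-a}$. Then $0\le a\le k$.

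Fewer than $2^{a+1}$ strings $x'$ have $w(x')>2^{-a-1}$, and they can be
enumerated given $a$. Hence
\[
K(x)\le K(a)+a+O(1).
\]

Given $x$ and $a$, enumerate the programs $s$ counted in $w(x)$, and give
each the next free subinterval of $[0,1)$ of length $2^{a-|s|}$. There is
room since $w(x)\le 2^{-a}$. The interval of $s$ contains a dyadic
interval of half its length, whose binary name has $|s|-a+1$ bits. Names
of disjoint dyadic intervals form a prefix code. Taking for $s$ a shortest
program for $(x,y)$, we get
\[
K(y\mid x)\le K(a)+k-a+O(1).
\]
Add the two inequalities and use $K(a)\le\log k+O(\log\log k)$.
\end{proof}

\section{When Does a Shorter Code Fit Better?}\label{sect.step}
In this section the constants may depend on the algorithm $A$.

\begin{theorem}\label{theo.step}
Let $0<d<2^n$, let $(p_1,M_1)$ be a candidate of an MDL algorithm
$A(D,\alpha)$, and let $p_2$ be any program that prints a model
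$M_2\sqsupset D$.

{\rm (i)} With $E=2\log L+2\log(\alpha+L)+O(\log\log(\alpha+L))$,
\[
\delta(D\mid M_2)-\delta(D\mid M_1)\le |p_2|+\ell(M_2)-\Lambda(M_1)+E.
\]

{\rm (ii)} Let $n$ be large enough and $\alpha\le L^{4/3}$. If
\begin{equation}\label{eq.hyp}
\begin{split}
|p_2|+\ell(M_2)\le{}& |p_1|+\ell(M_1)\\
&-(|p_1|-K(M_1))-10\log L,
\end{split}
\end{equation}
then $\delta(D\mid M_2)\le\delta(D\mid M_1)-5\log L$.
\end{theorem}
\begin{proof}
Say $(p_1,M_1)$ is the $t$th candidate, so that $t\le\alpha+L+2$.
Running $A$ recovers $M_1$ from $D$, $\alpha$, and $t$, whence
\[
K(M_1,D)\le K(D)+K(\alpha)+K(t)+O(1).
\]
This is $O(L)$, since $K(\alpha)=O(n)$ and $K(t)=O(n)$.
Lemma~\ref{lem.pair} now gives
\begin{align*}
K(M_1)+K(D\mid M_1)&\le K(D)+E\\
&\le |p_2|+K(D\mid M_2)+E+O(1).
\end{align*}
Substituting $K(D\mid M_i)=\ell(M_i)-\delta(D\mid M_i)$ for $i=1,2$
yields (i).

Condition \eqref{eq.hyp} says that
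$|p_2|+\ell(M_2)-\Lambda(M_1)\le-10\log L$. For $\alpha\le L^{4/3}$ and
large $n$ we have $E\le(\frac{14}{3}+o(1))\log L\le 5\log L$, and (ii)
follows.
\end{proof}

\begin{remark}[Range of the Model Cost]\label{rem.range}
Theorem~3 of \cite{AV} is part (ii) with $(p_2,M_2)$ a later candidate
of the same run. The proof given there uses $\alpha\le n+O(\log n)$.
Since $L\ge n$, our condition $\alpha\le L^{4/3}$ covers that range for
every $d$.

It also covers the whole range $\alpha\le dn+O(\log dn)$ of
Definition~\ref{def.alg} whenever $d\le 2^n-2^{4n/5}$. For
$d\le 2^{n-1}$ we have $L\ge d(n-\log d)\ge d$, and so
$dn\le L+L\log L$. For the other $d$ in question we have
$L\ge 2^n-d\ge 2^{4n/5}$, and so $L^{4/3}\ge 2^{16n/15}$, while
$dn\le n2^n$. For still denser samples part (i) remains valid for all
$\alpha$, but the assertion of (ii) can fail
(Section~\ref{sect.dense}).
\end{remark}

\begin{remark}[Converse]
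If both models come from candidates, we can apply (i) in both directions
with shortest programs. Thus $\delta(D\mid M_2)-\delta(D\mid M_1)$ is
within $E$ of $\Lambda(M_2)-\Lambda(M_1)$. Along a run, the fit follows
the ideal length $\Lambda$, whatever the observed lengths do.
\end{remark}

\section{Does the Shortest Code Fit Best?}\label{sect.limit}
A best-fitting model need not occur in any run, and may hold much
information that is absent from the data. The next lemma removes that
information. Its statement is essentially Theorem~2 of \cite{VV10}.
Exponential weights are a standard device in online covering
\cite{AAABN,BBJ}, but we have not seen them used to prove it.

\begin{lemma}\label{lem.cover}
Let $M\sqsupset D$ and $K(M)=O(dn)$. There is a model $N\sqsupset D$
with $\ell(N)\le\lceil\ell(M)\rceil$, $K(N)\le K(M)$, and
\[
K(N)\le K(M)-K(M\mid D)+O(\log dn).
\]
\end{lemma}
\begin{proof}
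Put $i=K(M)$, $j=\lceil\ell(M)\rceil$, and
$k=K(M\mid D)-\lceil c\log 2dn\rceil$, where $c$ is a large constant.
Then $k\le i$. If $k\le 0$, take $N=M$. Otherwise enumerate, without
repetition, the models $N$ for the given $n,d$ that have $K(N)\le i$ and
$\ell(N)\le j$. There are at most $2^i$ of them, and $M$ is one.

Give every $d$-element subset of $\{0,1\}^n$ weight $1$. The total is at
most $2^{dn}$. When a model appears, look at the samples it includes.
\begin{itemize}
\item If they carry at least a fraction $2^{k-i}$ of the total weight,
{\em mark} the model and set their weights to $0$.
\item If not, multiply their weights by $1+2^{-k}$.
\end{itemize}
A marked model multiplies the total by at most $1-2^{k-i}$. The unmarked
ones together multiply it by at most $(1+2^{-i})^{2^i}<4$.

Consider a moment when no marked model includes $D$. Let $s$ models be
marked, and let $u$ models including $D$ have appeared. The weight of $D$
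is at most the total, that is,
\[
(1+2^{-k})^u\le 2^{dn+2}(1-2^{k-i})^s.
\]
Since $1+z\ge 2^z$ and $1-z\le 2^{-z}$ for $0\le z\le 1$, this gives
\begin{equation}\label{eq.weight}
u\,2^{-k}+s\,2^{k-i}\le dn+2.
\end{equation}

If no model including $D$ is ever marked, then by \eqref{eq.weight} at
most $(dn+2)2^k$ of the enumerated models include $D$. Giving $i$, $j$,
and the rank of $M$ among them shows that
$K(M\mid D)\le k+O(\log 2dn)$, with a constant independent of $c$. For
large $c$ this contradicts the choice of $k$.

So there is a first marked model $N$ including $D$. By
\eqref{eq.weight}, at most $(dn+2)2^{i-k}$ models are marked before it.
The marking is computable from $n,d,i,j,k$, and therefore
$K(N)\le i-k+O(\log dn)$.
\end{proof}

\begin{theorem}\label{theo.limit}
There is an MDL algorithm whose last candidate $(\hat p,\hat M)$
satisfies
\[
\delta(D\mid\hat M)\le\beta_D(\alpha)+O(\log dn)
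\]
whenever $D$ has a model of complexity at most $\alpha$.
\end{theorem}
\begin{proof}
As in \cite{AV}, run all programs of length at most $\alpha$ in parallel,
and output $(p,M)$ whenever $p$ prints a model $M\sqsupset D$ with a
shorter two-part code than any found before. The last candidate has
$\Lambda(\hat M)\le\Lambda(N)+1$ for every $N\sqsupset D$ with
$K(N)\le\alpha$.

Let $M$ attain $\beta_D(\alpha)$, and take $N$ from
Lemma~\ref{lem.cover}, so that $K(N)\le\alpha$. Up to additive
$O(\log dn)$ terms,
\begin{align*}
\delta(D\mid\hat M)&\le\Lambda(\hat M)-K(D)\le\Lambda(N)-K(D)\\
&\le\ell(M)+K(M)-K(M\mid D)-K(D)\\
&\le\ell(M)-K(D\mid M)=\beta_D(\alpha).
\end{align*}
The first step is $K(D)\le K(\hat M)+K(D\mid\hat M)+O(1)$. The last
inequality is Lemma~\ref{lem.pair}, together with
$K(M,D)\le K(D)+K(M\mid D)+O(1)=O(dn)$.
\end{proof}

\begin{remark}
Theorem~2 of \cite{AV} allows, in addition, a loss of $O(\log dn)$ in
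the argument of $\beta_D$. It follows from Theorem~\ref{theo.limit}
because $\beta_D$ is nonincreasing.
\end{remark}

\section{The Conventions Cannot Be Dropped}\label{sect.ex}
In both examples $n=2h$ is large, and $M_2$ is all of $\{0,1\}^n$,
printed by a program $p_2$ of length $O(\log n)$. We arrange that
$n\le L\le n^2$ and that an earlier candidate has
\begin{equation}\label{eq.bad}
\Lambda(M_1)\ge L+h-1,\qquad \delta(D\mid M_1)\le 1.
\end{equation}
Then \eqref{eq.hyp} holds, since $|p_2|+\ell(M_2)=L+O(\log n)$. The
conclusion of Theorem~\ref{theo.step}(ii) fails, since
$\delta(D\mid M_2)\ge-O(1)$. On inputs other than those described, the
algorithms output nothing.

\subsection{Gaining Fractions of a Bit}
Suppose Definition~\ref{def.alg} only required the real numbers
$|p|+\ell(M)$ to decrease. Take $d=1$ and $\alpha=L=n$. For
$1\le y\le 2^h$, let $S_y$ be $\{0,1\}^n$ without its last $y$ words. On
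a sample whose word begins with $0$, the algorithm outputs
$S_1,S_2,\ldots,S_{2^h}$, with programs of one common length between $h$
and $h+O(\log n)$, and then $(p_2,M_2)$. The unrounded lengths decrease.

Choose $y$ with $K(S_y)\ge h$, and then such a sample $D$ with
$K(D\mid S_y)\ge n-1$. Now $M_1=S_y$ satisfies \eqref{eq.bad}.

For any one large $n$, we can build this $y$ into an algorithm that
outputs just $S_y$ and $M_2$. That algorithm obeys
Definition~\ref{def.alg} as it stands. So $n$ must indeed be large in
terms of $A$.

\subsection{Hiding a Model in the Cost Bound}\label{sect.dense}
Now keep whole bits, but omit the condition $\alpha\le L^{4/3}$. Take
$d=2^n-n$, so that $L\le n^2$. Given $\alpha=2^n+y\le dn$ with
$0\le y<2^n$, the algorithm reads the $n$ bits of $y$ as a subset $Y$ of
the $n$ words missing from $D$. It outputs $M_1=\{0,1\}^n\setminus Y$,
with a program that lists $Y$, and then $(p_2,M_2)$ if this shortens the
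code.

Choose a set $Y$ of $h$ words with $K(M_1)\ge\log\binom{2^n}{h}$. Next
choose a sample $D$ in $M_1$ with $K(D\mid M_1)\ge\ell(M_1)$, and let
$y$ encode $Y$. Then $\delta(D\mid M_1)\le 0$, and
\[
\Lambda(M_1)\ge\log\left[\binom{2^n}{h}\binom{2^n-h}{h}\right]
=L+\log\binom{2h}{h}.
\]
This is at least $L+h$. So $(p_2,M_2)$ is output, and \eqref{eq.bad}
holds.

\appendix[Preliminaries]
We fix a universal prefix machine that simulates any other prefix machine
after reading a fixed prefix. The complexity $K(y\mid x)$ is the length
of its shortest program that prints $y$ given $x$; for empty $x$ we write
$K(y)$. Pairs and finite sets are encoded as strings. We have used the
following standard facts \cite{LV}.

\begin{enumerate}
\item {\em Kraft's inequality.} For each fixed condition, the sum of
$2^{-|s|}$ over the halting programs $s$ is at most $1$. In particular,
at most $2^i$ objects have complexity at most $i$, and among any $q$
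objects one has complexity at least $\log q$.
\item {\em Universality.} If a decoding algorithm accepts a prefix-free
set of inputs for each $x$, and decodes $s$ to $y$ given $x$, then
$K(y\mid x)\le|s|+O(1)$. Concatenating programs gives
$K(x,y)\le K(x)+K(y\mid x)+O(1)$, and the same bound for $K(y)$.
\item {\em Integers.} If $0\le a\le b$, then
$K(a)\le\log b+O(\log\log b)$.
\end{enumerate}
Every $O$-term is understood to include an additive constant.

\end{document}
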